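# Optimal convergence rates for log-concave priors in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger and Pikkarainen derived convergence rates for the posterior distribution under a normal prior by lifting deterministic error bounds. We determine what can be achieved with log-concave priors. The setting is finite-dimensional, with white normal noise and Euclidean error. The matrix is arbitrary, and the true solution ranges over an arbitrary compact convex symmetric set. Up to logarithmic factors in the dimension and the signal-to-noise ratio, the smallest worst-case error of the posterior equals that of convex Tikhonov regularization under a specified additional perturbation. Both errors are characterized by a pointwise source condition. As a consequence, in dimension $n$ some log-concave posterior matches the minimax error, up to such factors, once the noise level is divided by $n^{1/4}$. This exponent cannot be lowered.

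## 1 Introduction

This paper concerns the recovery of $x\in\mathbb R^n$ from a noisy version of

$$y=Ax, \tag{1}$$

where the matrix $A\in\mathbb R^{m\times n}$ may be ill-conditioned or singular. Useful error bounds need information about the solution. We assume that it belongs to a compact convex symmetric set $K$, the *source set*.

In the deterministic theory, this information is encoded in the penalty $R$ of a Tikhonov functional. In the Bayesian theory the same penalty defines a prior with density proportional to $e^{-R}$. Convex penalties correspond to *log-concave priors*, which include the normal, Laplace, Besov and total variation priors. The Tikhonov solution is only the mode of the posterior, however, and an accurate mode does not make the posterior accurate.

Hofinger and Pikkarainen [17] lifted Tikhonov error bounds to the whole posterior in the metrics of Ky Fan and Prokhorov. They treated arbitrary matrices and isotropic normal priors, and pointed out that other priors present a difficulty. Their approach was developed further in [7, 16, 22].

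Sufficient conditions for the convergence of non-normal posteriors are given in [19, 24]. Laplace priors are optimal on certain Besov balls on which, for direct observations, all normal priors are suboptimal [1, 2]. Lower bounds for particular Laplace priors appear in [10, 13]. For point estimators, optimality with an arbitrary matrix is known for linear functionals [14] and for special classes of source sets [18]. We know of no published result that determines the best rate of a log-concave posterior for a general pair $(A,K)$.

We give such a result. Let $\sigma$ be the noise level and $H=A^TA/\sigma^2$. Up to logarithmic factors, some log-concave prior has posterior error at most $r$ throughout $K$ if and only if there are a positive definite matrix $\Sigma\succeq H$ and a norm $N$ such that

- $\operatorname{tr}\Sigma^{-1}\le r^2$, and the dual norm satisfies $\mathbb E N^*(\xi)\le1$ for $\xi\sim\mathcal N(0,\Sigma)$;
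- every $x\in K$ has an approximation $a$ with $\|x-a\|\le r$ and $N(a)\le\langle x-a,Ha\rangle$.

The same condition decides whether some convex Tikhonov method has error $r$ under all perturbations with $N^*(\xi)\le1$. Thus every rate attained by a log-concave posterior can be obtained, up to logarithms, by lifting a deterministic bound. The prior may depend on $A$, $K$ and $\sigma$, but no relation between $A$ and $K$ is assumed.

The precise statement is theorem 12. Its necessity part uses a recent covering estimate for centroid bodies [27].

## 2 Bayesian approach with log-concave priors

In this section, we fix the model and formulate the question of optimality. The measurement is

$$Y=Ax+\sigma W,\qquad W\sim\mathcal N(0,I),\qquad x\in K. \tag{2}$$

We assume $A\ne0$ and $K\ne\{0\}$. We write $B$ for the Euclidean unit ball and $|v|_M^2=\langle v,Mv\rangle$, and we set

$$\tau=\max_{x\in K}\|x\|,\qquad r_0=\min\{\tau,\|H\|^{-1/2}\},\qquad \ell=2+\log_2n+\log_2(1+\tau^2\|H\|).$$

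The letter $c$ denotes a positive absolute constant, and $L$ denotes a factor of the form $\ell^c$. Both may change from one occurrence to the next.

A probability measure $\pi$ is *log-concave* if it has a log-concave density on an affine subspace. With the prior $\pi$, the posterior is

$$\mu_{\rm post}(dz)=e^{\langle\theta,z\rangle-|z|_H^2/2-\varphi(\theta)}\,\pi(dz),\qquad\theta=A^TY/\sigma^2, \tag{3}$$

where the normalizing function $\varphi$ is convex. Let $Z$ be a sample from $\mu_{\rm post}$, and let $\mathbb P_x$ be the joint law of $(Y,Z)$ under (2). Define

$$\varepsilon_{\rm B}=\inf_{\pi\text{ log-concave}}\ \sup_{x\in K}\big(\mathbb E_x\|Z-x\|^2\big)^{1/2},\qquad
\varepsilon_{\rm F}=\inf_{\hat x}\ \sup_{x\in K}\big(\mathbb E_x\|\hat x(Y)-x\|^2\big)^{1/2}.$$

The second quantity is the minimax error of the frequentist theory. The posterior mean and the prior $\delta_0$ show that $\varepsilon_{\rm F}\le\varepsilon_{\rm B}\le\tau$.

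If $|u|_H\le1/2$, every test between $u$ and $-u$ has maximal error probability above $1/4$. By Markov's inequality,

$$u\in K,\ |u|_H\le\tfrac12\quad\Longrightarrow\quad\|u\|\le2\varepsilon_{\rm F}. \tag{4}$$

In particular, $\varepsilon_{\rm F}\ge r_0/4$.

Our question is "*Which deterministic property of $A$ and $K$ determines $\varepsilon_{\rm B}$?*". The starting point is that the posterior remains log-concave after averaging over the noise.

**Lemma 1.** *If $\pi$ is log-concave, so is the law of $Z$ under $\mathbb P_x$. If moreover $\mathbb P_x(\|Z-x\|>r)\le1/4$, then $\mathbb P_x(\|Z-x\|>tr)\le3^{-t/2}$ for $t\ge1$, and $\mathbb E_x\|Z-x\|^2\le cr^2$.*

*Proof.* Multiply (3) by the density of $Y$. The joint law is proportional to

$$\exp\Big(-\frac{\|y-Az\|^2}{2\sigma^2}-\varphi(A^Ty/\sigma^2)+\frac{\langle y,Ax\rangle}{\sigma^2}\Big)\,\pi(dz)\,dy .$$

This measure is log-concave, hence so are its marginals. The tail bound is Borell's lemma (see [9] for both facts), and the moment bound follows by integration. □

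## 3 The metrics of Ky Fan and Prokhorov and log-concave distributions

We first relate $\varepsilon_{\rm B}$ to the error concept of [17].

**Definition 2** (Ky Fan error)**.** *The Prokhorov distance to a point measure, and the Ky Fan distance built on it, are*

$$\rho_{\rm P}(\mu,\delta_x)=\inf\{\epsilon>0:\mu(\|z-x\|>\epsilon)<\epsilon\},$$

$$\rho_{\rm K}(\mu_{\rm post},\delta_x)=\inf\{\epsilon>0:\mathbb P_x(\rho_{\rm P}(\mu_{\rm post},\delta_x)>\epsilon)<\epsilon\}.$$

*Let $\varepsilon_{\rm K}$ be the infimum of $\sup_{x\in K}\rho_{\rm K}(\mu_{\rm post},\delta_x)$ over all log-concave priors.*

**Proposition 3.** *We have $c^{-1}\min\{1,\varepsilon_{\rm B}\}\le\varepsilon_{\rm K}\le c\,\varepsilon_{\rm B}\log(e+1/\varepsilon_{\rm B})$.*

*Proof.* If $\rho_{\rm K}<\epsilon\le1/8$, then $\mathbb P_x(\|Z-x\|>\epsilon)\le2\epsilon\le1/4$. Lemma 1 gives the first inequality.

Conversely, let $\mathbb E_x\|Z-x\|^2\le r^2$. Lemma 1 gives $\mathbb P_x(\|Z-x\|>\epsilon)<\epsilon^2$ for $\epsilon=cr\log(e+1/r)$. Markov's inequality then yields $\rho_{\rm K}\le\epsilon$. □

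For a strongly convex $R:\mathbb R^n\to\mathbb R$, put

$$z_R(x,\xi)=\operatorname*{arg\,min}_z\Big\{\tfrac12|z-x|_H^2-\langle\xi,z\rangle+R(z)\Big\}. \tag{5}$$

For $\xi=A^T(y^\delta-Ax)/\sigma^2$, this is the Tikhonov solution with data $y^\delta$. The next theorem represents a posterior sample in the form (5), so that deterministic bounds can be lifted to it. Sampling by perturbed optimization is a known idea [6, 23], and the estimate for the gradient in the proof is standard.

**Theorem 4.** *Let $R$ be strongly convex and differentiable, with $R(z+v)\le R(z)+\langle\nabla R(z),v\rangle+\frac12|v|_{\Sigma_0}^2$ for all $z,v$. Under the prior proportional to $e^{-R}$ we have $Z=z_R(x,\zeta)$, where*

$$\mathbb E_xe^{\langle v,\zeta\rangle}\le\exp\big(\tfrac12|v|^2_{\Sigma_0+2H}\big)\quad\text{for all }v.$$

*Proof.* Let $U$ be the functional in (5) with $\xi=A^TW/\sigma$. The posterior density is proportional to $e^{-U}$. The sample $Z$ satisfies the optimality condition of (5) for $\zeta=A^TW/\sigma+\nabla U(Z)$. Translation invariance of the Lebesgue measure gives

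$$1=\mathbb E\big[e^{U(Z)-U(Z-v)}\mid W\big]\ge e^{-|v|^2_{\Sigma_0+H}/2}\,\mathbb E\big[e^{\langle v,\nabla U(Z)\rangle}\mid W\big].$$

Multiply by $e^{\langle v,A^TW\rangle/\sigma}$ and integrate. □

We also need some results from convex geometry. Let $\operatorname{cov}(F,T)$ be the number of translates of $T$ needed to cover $F$. For a symmetric log-concave random vector $S$, the *centroid body* $\mathcal Z_k$ has the support function $(\mathbb E|\langle\theta,S\rangle|^k)^{1/k}$.

**Theorem 5.**

*(i)* [9] *For $1\le j\le k$, we have $\mathcal Z_k\subset c(k/j)\mathcal Z_j$.*

*(ii)* [27, theorem 7.1] *If $S$ has covariance $I$ in $\mathbb R^n$ and $1\le j\le n$, then $\log\operatorname{cov}(\mathcal Z_j,c\sqrt jB)\le cj\log(en)$.*

*(iii)* [3] *For a symmetric convex body $T$ with polar $T^\circ$, we have $\log\operatorname{cov}(B,cT^\circ)\le c\log\operatorname{cov}(T,B)$.*

*(iv)* (Talagrand, see [26]) *If $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{|v|_\Sigma^2/2}$ for all $v$, and $\xi\sim\mathcal N(0,\Sigma)$, then $\mathbb E\mathcal S(\zeta)\le c\,\mathbb E\mathcal S(\xi)$ for every norm $\mathcal S$.*

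We use Dudley's entropy integral and Sudakov's inequality as stated in [26].

## 4 Convergence rates for log-concave priors

We now define two deterministic errors and compare them with $\varepsilon_{\rm B}$.

**Definition 6.** *A norm $N$ on $\mathbb R^n$ is* $r$-admissible *if there is a positive definite $\Sigma\succeq H$ with $\operatorname{tr}\Sigma^{-1}\le r^2$ and $\mathbb EN^*(\xi)\le1$ for $\xi\sim\mathcal N(0,\Sigma)$.*

*Let $\varepsilon_{\rm T}$ be the infimum of all $r$ for which there are an $r$-admissible $N$ and a strongly convex $R$ such that*

$$\|z_R(x,\xi)-x\|\le r\quad\text{whenever }x\in K,\ N^*(\xi)\le1 . \tag{6}$$

*Let $\varepsilon_{\rm S}$ be the infimum of all $r$ for which some $r$-admissible $N$ satisfies the* source condition

$$\forall u\in K\ \ \exists a\in\mathbb R^n:\qquad\|u-a\|\le r,\qquad N(a)\le\langle u-a,Ha\rangle. \tag{7}$$

The requirement $\Sigma\succeq H$ accounts for the measurement noise. The trace condition accounts for the spread of the posterior: a narrow posterior requires stability under a large perturbation.

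Since $\mathbb E|\langle a,\xi\rangle|=\sqrt{2/\pi}\,|a|_\Sigma$, an $r$-admissible norm satisfies

$$N(a)\ge\sqrt{2/\pi}\,|a|_\Sigma,\qquad N^*(\theta)\le\sqrt{\pi/2}\,|\theta|_{\Sigma^{-1}}\le2r\|\theta\|. \tag{8}$$

The proofs pass through an intermediate condition.

**Definition 7.** *A norm $N$ satisfies the* stability estimate *on $K$ with radii $(r,b)$ if the following holds. Whenever $u=d+v+w\in K$ with $N^*(Hd)\le1$ and $\|d\|\le b$, there is an $a$ with*

$$\|u-a\|\le r,\qquad N(a)\le|v|_H^2+b\|Hw\|. \tag{9}$$

By homogeneity, $\Gamma N$ then satisfies the estimate on $\Gamma K$ with radii $(\Gamma r,\Gamma b)$. For $\Gamma\ge1$ it therefore does so on $K$. We call this operation *scaling by $\Gamma$*.

We will use one elementary inequality twice. If $a+e=d+v+w$, then

$$\langle e,Ha\rangle\le\langle d,Ha\rangle+\tfrac14|v|_H^2+\|e-d\|\,\|Hw\|. \tag{10}$$

To see this, insert $a=v+w-(e-d)$ into $\langle e-d,Ha\rangle$.

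**Lemma 8.** *We have $r_0/2\le\varepsilon_{\rm S}\le\varepsilon_{\rm T}\le\tau$. Condition (7) implies the stability estimate with radii $(4r,b)$ for every $b\ge4r$.*

*Proof.* A large quadratic penalty shows that $\varepsilon_{\rm T}\le\tau$.

Assume (6), and let $u\in K$ and $N^*(\xi)\le1$. Put $a=\frac12\big(z_R(u,-\xi)-z_R(-u,\xi)\big)$. Then $\|u-a\|\le r$, and monotonicity of $\partial R$ gives

$$\langle u-a,Ha\rangle-\langle\xi,a\rangle\ge0.$$

This expression is concave in $a$ and affine in $\xi$. The minimax theorem provides one $a\in u+rB$ that works for all $\xi$, which is (7).

If (7) holds with $r<\tau$ and an admissible norm, it holds for some $u$ with $a\ne0$. By (8), $\sqrt{2/\pi}\le|u-a|_H\le r\|H\|^{1/2}$. Hence $\varepsilon_{\rm S}\ge r_0/2$.

Finally, (7) and (10) show that $N/4$ satisfies the stability estimate with radii $(r,b/4)$. Scale by $4$. □

The next proposition turns this pointwise condition into a single convex penalty that works on all of $K$. It is proved in appendix A.

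**Proposition 9.** *Let $r\ge r_0/4$. If an $r$-admissible norm satisfies the stability estimate with radii $(r,360\ell^2r)$, then $\varepsilon_{\rm T}\le Lr$ and $\varepsilon_{\rm B}\le Lr$.*

For the converse, we derive the stability estimate from covering properties. Given a positive definite $\Sigma$, write

$$\mathcal W(F)=\mathbb E\sup_{a\in F}|\langle a,\xi\rangle|,\qquad\xi\sim\mathcal N(0,\Sigma).$$

The following lemma is proved in appendix B.

**Lemma 10.** *Let $r>0$. For each $k=1,2,4,\dots$ with $k\le n$, let $B_k\subset\{|a|_H^2\le2k\}$ be compact, convex and symmetric, and put $\|\theta\|_k=k^{-1}\max_{a\in B_k}\langle a,\theta\rangle$. Assume the following.*

*(B1) $\mathcal W(F)\le Lk$ for $F\subset B_k$, provided that $\#F\le e^k$ or $k>n/2$.*

*(B2) The ball $(k/r)B$ splits into at most $e^{k/4}$ parts of $\|\cdot\|_k$-diameter at most $L$.*

*(B3) The set $\{u\in K:\|Hu\|_k\le\frac12\}$ splits into at most $e^{k/4}$ parts of Euclidean diameter at most $Lr$.*

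*(B4) If $t\ge1$, $b\ge r$ and $u=d+v+w\in K$ satisfy*

$$\|u\|\le tr,\quad\|Hu\|_k\le t,\quad\|Hd\|_k\le\tfrac12,\quad\|d\|\le b,\quad|v|_H^2\le tk,\quad b\|Hw\|\le tk,$$

*then $u\in6tB_k+rB$.*

*Then there is $r'\in[r,Lr]$ such that, for every $\lambda\ge1$, some norm $N$ with $\mathbb EN^*(\xi)\le1$ satisfies the stability estimate with radii $(r',\lambda r')$.*

**Proposition 11.** *For some $r'\in[\varepsilon_{\rm B},L\varepsilon_{\rm B}]$, an $r'$-admissible norm satisfies the stability estimate with radii $(r',360\ell^2r')$.*

*Proof.* Choose a log-concave prior with error at most $2\varepsilon_{\rm B}$. Multiply it by $e^{-\eta\|z\|^2/2}$ and renormalize. As $\eta\to0$, each posterior converges in total variation, and the densities of $Y$ for $x\in K$ have an integrable majorant. By lemma 1, the error of the modified prior is at most $c\varepsilon_{\rm B}$ for a small $\eta>0$. We use this prior.

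*A convex function.* With $\theta_0=A^TW/\sigma$, define the even convex function

$$\Lambda(\theta)=\tfrac12\mathbb E\big[\varphi(\theta_0+\theta)+\varphi(\theta_0-\theta)-2\varphi(\theta_0)\big].$$

The Brascamp–Lieb inequality [8] gives $\nabla^2\varphi\preceq(H+\eta I)^{-1}$, so the same bound holds for $\Lambda$. Let $\Lambda^*$ be its convex conjugate. Then $\Phi=\Lambda^*-\frac12|\cdot|_H^2$ is convex and even, with $\Phi\ge\Phi(0)=0$.

For $u\in K$, put

$$a=\nabla\Lambda(Hu)=\tfrac12(\mathbb E_uZ-\mathbb E_{-u}Z).$$

Since $H(u-a)\in\partial\Phi(a)$,

$$0\le\Phi(a)\le\langle u-a,Ha\rangle. \tag{11}$$

Let $S$ be the difference of two independent copies of $Z$ under $\mathbb P_0$, plus a small independent centred normal vector with invertible covariance. By lemma 1, $S$ is symmetric and log-concave. Jensen's inequality gives

$$\Lambda(\theta)\le\log\mathbb Ee^{\langle\theta,S\rangle}. \tag{12}$$

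Let $C_S$ be the covariance of $S$. Choose $r=c\varepsilon_{\rm B}\ge\varepsilon_{\rm B}$ so that $\operatorname{tr}C_S\le r^2$ and $\|u-a\|\le r$ for all $u\in K$. We apply lemma 10 with

$$\Sigma=C_S^{-1}+H,\qquad B_k=\{\Lambda^*\le k\}.$$

We have $\operatorname{tr}\Sigma^{-1}\le r^2$, and $\Phi\ge0$ gives $B_k\subset\{|a|_H^2\le2k\}$. It remains to verify (B1)–(B4).

*Coverings of $B_k$.* Suppose $(\mathbb E|\langle\theta,S\rangle|^k)^{1/k}\le k/c$ with $c$ large. The exponential series, theorem 5(i) and (12) give $\Lambda(\theta)\le k$. Hence $\langle\theta,\cdot\rangle\le2k$ on $B_k$, and so $B_k\subset c\mathcal Z_k$ (cf. [20]).

By theorem 5(i) and (ii), for $1\le j\le k$,

$$\mathcal Z_k\subset ck\,C_S^{1/2}B,\qquad\log\operatorname{cov}\big(\mathcal Z_k,\,ckj^{-1/2}C_S^{1/2}B\big)\le cj\ell. \tag{13}$$

For (B1), split $\xi$ into independent parts with covariances $H$ and $C_S^{-1}$. The first contributes at most $\sqrt{2k}\min\{\sqrt{2\log(2\#F)},\sqrt n\}\le ck$.

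For the second part, use Dudley's integral. By (13), the scales between $c\sqrt k$ and $ck$ contribute at most $Lk$. At a smaller scale $s$, the logarithm of the covering number is at most $k$ if $\#F\le e^k$. If $k>n/2$, a volume comparison bounds it by $ck\ell+n\log(c\sqrt k/s)$. These scales also contribute at most $Lk$, and (B1) follows.

By Sudakov's inequality, $\sqrt jC_S^{1/2}B$ is covered by $e^{cj}$ balls of radius $r$. Take $j=k/(c\ell)$ in (13) with $c$ large, or use the inclusion in (13) if this number is below $1$. For any fixed absolute $\alpha>0$, we obtain

$$\operatorname{cov}(\mathcal Z_k,LrB)\le e^{\alpha k}. \tag{14}$$

Theorem 5(iii) now gives (B2).

*Approximation in $B_k$.* Let $u\in K$, let $a$ be as above, and put $\mu=\inf\{s>0:a\in sB_k\}$. If $\mu>1$, convexity gives

$$k\mu\le\Lambda^*(a)\le\langle a,Hu\rangle\le k\mu\|Hu\|_k.$$

Thus $\|Hu\|_k\le1/2$ implies $u\in B_k+rB$, and (14) gives (B3).

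For (B4), we may assume $\mu>1$. For $1\le s<\mu$, convexity of $\Phi$ gives

$$k<\Lambda^*(a/s)\le\frac{\Phi(a)}s+\frac{|a|_H^2}{2s^2}.$$

By (11), $|a|_H^2\le\langle a,Hu\rangle\le k\mu t$. Let $s\to\mu$ and use (11) and (10). This yields

$$k\mu\le\langle u-a,Ha\rangle+\frac{kt}2\le\frac{k\mu}2+\frac{kt}4+2kt+\frac{kt}2 .$$

Hence $\mu\le6t$. □

We can now answer the question of section 2.

**Theorem 12.** *There is an absolute constant $c$ such that, for every nonzero matrix $A$, every compact convex symmetric $K\ne\{0\}$ and every $\sigma>0$,*

$$\ell^{-c}\varepsilon_{\rm S}\le\varepsilon_{\rm B}\le\ell^c\varepsilon_{\rm S},\qquad\varepsilon_{\rm S}\le\varepsilon_{\rm T}\le\ell^c\varepsilon_{\rm S}.$$

*Proof.* Lemma 8 and proposition 9 give $\varepsilon_{\rm B},\varepsilon_{\rm T}\le L\varepsilon_{\rm S}$. Since $\varepsilon_{\rm B}\ge r_0/4$, propositions 11 and 9 give $\varepsilon_{\rm T}\le L\varepsilon_{\rm B}$. Finally, $\varepsilon_{\rm S}\le\varepsilon_{\rm T}$ by lemma 8. □

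By proposition 3, the theorem also determines the optimal Ky Fan error up to logarithmic factors.

Our second main result bounds the cost of log-concavity for all matrices and source sets at once. We now display the dependence on the noise level.

**Theorem 13.** *In the setting of theorem 12, let $r>\varepsilon_{\rm F}(\sigma)$, and let $\Gamma\ge1$ satisfy*

$$\operatorname{tr}(I+r^2H)^{-1}\le\Gamma^4\le n .$$

*Then $\varepsilon_{\rm B}(\sigma/\Gamma)\le Lr$ and $\varepsilon_{\rm B}(\sigma)\le L\Gamma r$. In particular,*

$$\varepsilon_{\rm B}(n^{-1/4}\sigma)\le L\,\varepsilon_{\rm F}(\sigma). \tag{15}$$

*Proof.* We begin with the usual local entropy bound (cf. [21]). For $j>0$ and $s\ge1$,

$$\operatorname{cov}\big(\{u\in K:|u|_H\le s\sqrt j\},\,8srB\big)\le e^j. \tag{16}$$

By convexity it suffices to treat $s=1$. For $j<3$ the claim follows from (4).

For $j\ge3$, suppose that the set contains more than $e^j$ points at mutual distances above $4r$. An estimator with error below $r$ identifies each of them with error probability below $1/4$. The mutual information under the uniform distribution is at most $j/2$. Fano's inequality [11] therefore gives an average error probability of at least $1/2-(\log2)/j>1/4$. This contradiction proves (16).

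We apply lemma 10 with

$$\Sigma=H+r^{-2}I,\qquad B_k=\{a:|a|_H^2+k\|a\|^2/r^2\le2k\}.$$

Since $|a|_\Sigma^2\le2k$ and $\|a\|\le\sqrt2r$ on $B_k$, conditions (B1) and (B2) hold.

Let $\|u\|\le tr$ and $\|Hu\|_k\le t$, and let $\mu$ be the gauge of $u$ with respect to $B_k$. Then $|u|_H^2\le k\mu\|Hu\|_k$, so $2\mu^2\le\mu t+t^2$. Hence $\mu\le t$, which proves (B4).

Let $U$ be the set in (B3). The last estimates show that $|u|_H^2\le kt$ on $U\cap trB$ for $t\ge1$. Consider a subset of $U$ with diameter at most $2tr$. The halved differences from one of its points lie in $U\cap trB$. By (16) with $j=k/(4\ell)$, the subset splits into at most $e^j$ parts of diameter at most $cr\sqrt{\ell t}$.

This halves the diameter bound as long as $t\ge c\ell$. Starting from $t=\tau/r\le4\tau/r_0$, at most $\ell$ such steps give (B3).

Lemma 10 now provides a norm $N$, for any prescribed ratio of the radii. The norm $\Gamma^2N$ satisfies the stability estimate for $\Gamma^2H$ with the same radii. It is $r$-admissible for $\Gamma^2H$, because the matrix $\Gamma^4\Sigma\succeq\Gamma^2H$ satisfies $\operatorname{tr}(\Gamma^4\Sigma)^{-1}\le r^2$. Passing from $H$ to $\Gamma^2H$ at most doubles $\ell$. Proposition 9 therefore gives $\varepsilon_{\rm B}(\sigma/\Gamma)\le Lr$.

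Dilating the prior by $\Gamma$ gives error at most $L\Gamma r$ on $\Gamma K\supset K$ at noise level $\sigma$. □

The matrix $r^2(I+r^2H)^{-1}$ is the posterior covariance in [17] for the prior $\mathcal N(0,r^2I)$. Thus the spread of that normal posterior controls the loss of the best log-concave prior.

**Remark 14.** The source condition also gives explicit lower bounds. If (7) holds and $\|u\|>r$, then $a\ne0$ and $N(a)\le\langle a,Hu\rangle$, so $N^*(Hu)\ge1$.

Let $u_1,\dots,u_p\in K$ have nonzero, pairwise orthogonal images $Hu_i$. Apply (8) to each $Hu_i$ and add the resulting bounds on the diagonal of $\Sigma^{-1}$. This gives

$$\varepsilon_{\rm S}^2\ge\min\Big\{\min_i\|u_i\|^2,\ \frac2\pi\sum_i\|Hu_i\|^{-2}\Big\}. \tag{17}$$

Take $A=I$, and let $K$ be the unit ball of the $\ell^1$ norm. By (17), $\varepsilon_{\rm B}\ge1/L$ at every noise level of at least $n^{-1/4}$. On the other hand, a point of $K$ nearest to $Y$ in the maximum norm has squared error at most $4\sigma\|W\|_\infty$. Hence $\varepsilon_{\rm F}(\sigma)\le L\sqrt\sigma$. Taking $\sigma=n^{-\alpha}$ with a small $\alpha>0$ shows that the exponent $1/4$ in (15) cannot be lowered.

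**Example 15.** Components far below the attainable accuracy can decide whether any log-concave posterior is accurate.

Let $s$ be a large integer and $p=s^6$. A random sign matrix provides $F\in\mathbb R^{s\times p}$ with unit columns and $\|Fv\|\le2\|v\|$ for all $v$ with at most $s/(c\log s)$ nonzero entries [5]. Sorting the entries of $v$ into groups of this size gives

$$\|Fv\|\le2\|v\|+c\sqrt{(\log s)/s}\,\|v\|_1\quad\text{for all }v.$$

For $\delta\in\{s^{-1},s^{-2}\}$, put

$$K=\{(\delta v,Fv):\|v\|_1\le1\},\qquad A(x_1,x_2)=x_1/\delta,\qquad\sigma=1/s.$$

The two problems have the same data $v+\sigma W$, and their solutions differ by at most $1/s$. In both, the estimator of remark 14 gives $\varepsilon_{\rm F}\le Ls^{-1/2}$.

For $\delta=s^{-2}$ and $r\ge s^{-1/2}$, we have $\operatorname{tr}(I+r^2H)^{-1}\le2s$. Theorem 13 gives $\varepsilon_{\rm B}\le Ls^{-1/4}$.

For $\delta=s^{-1}$, let $u_i$ correspond to the coordinate vectors $v$. Then $\|u_i\|\ge1$ and $\|Hu_i\|=s^3$. By (17) and theorem 12, $\varepsilon_{\rm B}\ge1/L$.

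Thus the sets $\{u\in K:|u|_H\le t\}$, known only to the resolution of the error, do not determine $\varepsilon_{\rm B}$.

## 5 Conclusions

For finite-dimensional linear problems with white normal noise and compact convex symmetric source sets, we have characterized the best Euclidean error of a log-concave posterior up to logarithmic factors. Lifting from convex Tikhonov regularization attains this error. The deterministic method must withstand both the measurement noise and a perturbation that represents the spread of the posterior.

The prior is obtained by duality, and we give no efficient procedure for computing it. We have not optimized the powers of $\ell$. Priors that do not depend on the noise level, source sets without symmetry and dimension-free estimates remain to be studied.

## A Proof of proposition 9

We construct the penalty from prescribed subgradients by cyclic monotonicity [25]. The dual problem concerns Markov chains, as in Ball's work on Lipschitz extension [4].

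**Step 1: notation.** Put $h=\tau^{-2}$ and $\tilde H=H+hI$. Let $\Pi_0,\dots,\Pi_{q-1}$ be the spectral projections of $\tilde H$ for the intervals $[h_j,2h_j)$, where $h_j=2^jh$ and $q=1+\lfloor\log_2(1+\tau^2\|H\|)\rfloor\le\ell$. We call their ranges *blocks* and write $v_j=\Pi_jv$. With a sufficiently large absolute constant $c_0$, set

$$\lambda=360\ell^2,\quad J=2q+6,\quad\beta=c_0q^{3/2},\quad\Gamma=2q\beta(J+1)\lambda,\quad r_1=\Gamma r,\quad b=\lambda r_1 .$$

We may assume $b\le\tau$, since otherwise $\varepsilon_{\rm B},\varepsilon_{\rm T}\le\tau\le Lr$.

Let $a(u)$ minimize $N$ on $u+r_1B$. Scaling by $\Gamma$ gives

$$\Gamma N(a(u))\le|v|_H^2+b\|Hw\| \tag{18}$$

whenever $u=d+v+w\in2K$, $N^*(Hd)\le\Gamma$ and $\|d\|\le b$.

With $\Sigma$ from definition 6, put

$$C=\sum_j\Pi_j(\Sigma+hI)^{-1}\Pi_j,\qquad M=(\tilde H^{-1}+C)^{-1},\qquad Q=M\tilde H^{-1}.$$

These matrices are block diagonal. We have $\Sigma\succeq r^{-2}I\succeq hI$, and every positive semidefinite $X$ satisfies $X\preceq q\sum_j\Pi_jX\Pi_j$. Therefore

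$$\operatorname{tr}C\le r^2,\qquad\tilde H\preceq C^{-1}\preceq2q\Sigma,\qquad\tfrac12\tilde H\preceq M\preceq\tilde H. \tag{19}$$

Define

$$\Xi=\{\xi:N^*(\xi_j)\le\beta,\ N^*(Q^{-1}\xi_j)\le\beta\text{ for all }j\},\qquad D=M^{-1}\Xi .$$

Both sets are products over the blocks. The support function $N_1$ of $\Xi$ thus satisfies $N_1(v)=\sum_jN_1(v_j)$ and $N_1\le q\beta N$. Moreover, $N^*(\tilde Hd)\le q\beta$ for $d\in D$.

Take finitely many points $(x(s),\xi(s))\in K\times\Xi$, indexed by *states* $s$. Put $\epsilon=2^{-J}\tau^2\|H\|$.

**Step 2: an inequality for Markov chains.** Let $P$ be a Markov operator on the states. In this step, $\mathbb E$ denotes the mean under a stationary distribution, and $\Delta=I-P$. We claim that some function $z$ of the state satisfies $\|z-x\|\le b$ everywhere and

$$\mathbb E\big[\langle M(x-z),\Delta z\rangle-N_1(\Delta z)\big]\ge-\epsilon. \tag{20}$$

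For $0\le l\le J$, put

$$\kappa_l=2^{-l},\qquad G_l=\kappa_l(\kappa_l+\Delta)^{-1},\qquad u_l=(I-G_l)x.$$

Each $G_l$ is a Markov operator that preserves $\mathbb E$, so $u_l\in2K$. The resolvents satisfy

$$\Delta G_l=\kappa_l(I-G_l),\qquad x=u_0+\tfrac12\sum_{l=1}^JG_{l-1}u_l+G_Jx .$$

Define

$$y=a(u_0)+\tfrac12\sum_{l=1}^JG_{l-1}a(u_l)+G_Ja(x).$$

Then $\|x-y\|\le\delta_0:=(J+2)r_1$.

Choose $l$ to maximize $\kappa_l\mathbb EN(a(u_l))$, and write $\kappa,G,u$ for the corresponding quantities. By (18), $\Gamma N(a(x))\le\tau^2\|H\|$. Jensen's inequality therefore gives

$$\mathbb EN_1(\Delta y)\le2q\beta(J+1)\,\kappa\,\mathbb EN(a(u))+\epsilon. \tag{21}$$

For a candidate $z$, let $e=x-z$, let $d$ be the projection of $e$ onto $2D$ in the norm $|\cdot|_M$, and put $\nu=\kappa(e-d)$. Let $\mathcal R$ retract each block radially onto its Euclidean ball of radius $8\delta_0$. Brouwer's theorem gives a solution of

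$$z=y+\mathcal R(Pz+\nu-y).$$

Write $\eta=z-y$. The equation says that

$$\Delta z=\nu-\omega,\qquad\omega_j=t_j\eta_j,$$

where $t_j\ge0$, and $t_j>0$ only if $\|\eta_j\|=8\delta_0$. In particular, $\|e\|\le9\sqrt q\,\delta_0\le b$.

In each block we have $(1+t_j)\eta_j=P\eta_j+\nu_j-\Delta y_j$. Apply $N_1$, use stationarity and sum over the blocks. This gives $\mathbb EN_1(\omega)\le\mathbb EN_1(\nu)+\mathbb EN_1(\Delta y)$, and hence

$$\mathbb EN_1(\Delta z)\le2\mathbb EN_1(\nu)+\mathbb EN_1(\Delta y).$$

The projection property gives $\langle Me,\nu\rangle=2N_1(\nu)+|\nu|_M^2/\kappa$. On block $j$, the eigenvalues of $M$ lie in $[h_j/2,2h_j]$. Since $e=(x-y)-\eta$,

$$-\langle Me,\omega\rangle\ge\sum_j(4\delta_0-2\delta_0)h_j\|\omega_j\|\ge\delta_0\|H\omega\|.$$

The left side of (20) is therefore at least

$$\mathbb E\big[|\nu|_M^2/\kappa+\delta_0\|H\omega\|\big]-\mathbb EN_1(\Delta y). \tag{22}$$

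We compare these two terms by the stability estimate. From $x=z+d+\nu/\kappa$ and $I-G=G\Delta/\kappa$,

$$u=(I-G)d+\nu/\kappa-G\omega/\kappa .$$

The projection acts blockwise and does not increase $|\cdot|_M$, so $\|d\|\le2\|e\|$. Thus $d'=(I-G)d$ lies in $4D$ and satisfies $\|d'\|\le36\sqrt q\,\delta_0\le b$. By (8), $N^*(Hd')\le4q\beta+2rhb\le\Gamma$. Now (18) gives

$$\Gamma\kappa\,\mathbb EN(a(u))\le\mathbb E\big[2|\nu|_M^2/\kappa+b\|H\omega\|\big]\le\lambda\,\mathbb E\big[|\nu|_M^2/\kappa+\delta_0\|H\omega\|\big].$$

Together with (21), (22) and the choice of $\Gamma$, this proves (20).

**Step 3: a convex penalty.** Put $g=M(x-z)+\xi$. For a probability distribution $\gamma$ on pairs of states with equal marginals, define

$$F(\gamma,z)=\sum_{s,s'}\gamma(s,s')\,\langle g(s),z(s')-z(s)\rangle .$$

This function is linear in $\gamma$. It is convex in $z$, because its quadratic part is $\frac12\sum\gamma(s,s')|z(s')-z(s)|_M^2$.

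Every $\gamma$ describes one step of a stationary Markov chain. By step 2, it admits a $z$ with $\|z-x\|\le b$ and $F(\gamma,z)\le\epsilon$. The minimax theorem provides one such $z$ for all $\gamma$.

For this $z$, the weights $\langle g(s),z(s')-z(s)\rangle-\epsilon$ have a nonpositive sum along every cycle. Let $f(s)$ be the largest weight of a path that ends at $s$. Then $f$ is finite, and

$$f(s')\ge f(s)+\langle g(s),z(s')-z(s)\rangle-\epsilon .$$

Define the convex function

$$R_0(v)=\max_s\{f(s)+\langle g(s),v-z(s)\rangle\}.$$

It has $g(s)$ as an $\epsilon$-subgradient at $z(s)$.

Let $z_0(x,\xi)$ minimize $\frac12|v-x|_M^2-\langle\xi,v\rangle+R_0(v)$. Strong convexity gives

$$\|z_0(x(s),\xi(s))-z(s)\|^2\le4\epsilon\tau^2\le r_0^2/16\le r^2 .$$

The Lipschitz constant of $z_0$ has a bound that does not depend on $R_0$. If the points in step 1 form a sufficiently fine net, then

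$$\|z_0(x,\xi)-x\|\le b+2r\quad\text{for all }(x,\xi)\in K\times\Xi. \tag{23}$$

**Step 4: smoothing and lifting.** Put

$$V(z)=\min_v\{R_0(v)+\tfrac12|z-v|^2_{C^{-1}}\},\qquad R=V+\tfrac h2\|\cdot\|^2.$$

Since $V$ is a Moreau envelope, $R$ satisfies the assumptions of theorem 4 with $\Sigma_0=C^{-1}+hI$.

Let $z=z_R(x,\zeta)$ and $g=\nabla V(z)$. Then $g\in\partial R_0(z-Cg)$ and $\tilde H(z-x)+g=\zeta-hx$. Multiplication by $Q$ gives

$$M(z-Cg-x)+g=\xi,\qquad\xi:=Q(\zeta-hx).$$

Hence $z-Cg=z_0(x,\xi)$, and

$$z-x=(I-CM)\big(z_0(x,\xi)-x\big)+C\xi .$$

A blockwise estimate gives $\|CM\|\le2$. Introduce the norm

$$\mathcal S(\zeta)=\max\Big\{\max_jN^*(\zeta_j),\ \max_jN^*(Q\zeta_j),\ \|CQ\zeta\|/r\Big\}.$$

By (23), $\mathcal S(\zeta-hx)\le\beta$ implies $\|z-x\|\le3(b+2r)+\beta r\le Lr$.

We have

$$QC^{-1}Q^T=C^{-1/2}(I+C^{1/2}\tilde HC^{1/2})^{-2}C^{-1/2}\preceq C^{-1}.$$

The mean of a norm under a centred normal law increases with the covariance. Thus (19) shows that the mean of $\mathcal S$ under $\mathcal N(0,C^{-1})$ is at most $2q\sqrt{2q}+1\le4q^{3/2}$.

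As in (8), it follows that $\mathcal S(hx)\le8q^{3/2}\le\beta/2$. Therefore

$$\|z_R(x,\zeta)-x\|\le Lr\quad\text{whenever }x\in K,\ \mathcal S(\zeta)\le\beta/2. \tag{24}$$

The norm whose dual is $2\mathcal S/\beta$ is $r$-admissible, so $\varepsilon_{\rm T}\le Lr$.

Finally, use the prior proportional to $e^{-R}$. Since $\Sigma_0+2H\preceq3C^{-1}$, theorems 4 and 5(iv) give $\mathbb E_x\mathcal S(\zeta)\le cq^{3/2}\le\beta/8$. Hence (24) applies to $Z$ with probability at least $3/4$. Lemma 1 gives $\varepsilon_{\rm B}\le Lr$. □

## B Proof of lemma 10

Fix $b\ge r$ and $p\in\{1,2,4,\dots\}$. Call $(u,d)$ a *$p$-pair* if there are $v,w$ with

$$u=d+v+w\in K,\qquad\|d\|\le b,\qquad|v|_H^2\le p,\qquad b\|Hw\|\le p. \tag{25}$$

In this appendix, all sets $T$ are compact, convex and symmetric, with support function $h_T$. No factor $L$ depends on $b$ or $p$.

**Step 1: random pairs.** Let $(u,d,v,w)$ be a finitely valued random vector satisfying (25), and suppose that

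$$\mathbb Eh_T(Hd)\le\mathcal W(T)\quad\text{for all }T. \tag{26}$$

We claim that some $T$ with $\mathcal W(T)\le L$ satisfies

$$\mathbb P\big(u\in(p-1)T+LrB\big)\ge\tfrac12. \tag{27}$$

A subscript $F$ denotes the conditional mean on an event $F$. These means still satisfy (25). We pass through the values of $k$ in decreasing order. At each level we have a family of disjoint events, called *cells*. At the top level the cells are the atoms, and at each later level there will be at most $e^k$ cells. Put $t_k=\max\{1,p/k\}$.

For every cell choose $a_F\in B_k$ with $\langle a_F,Hd_F\rangle=k\|Hd_F\|_k$. By (26) and (B1),

$$\sum_F\mathbb P(F)\|Hd_F\|_k\le k^{-1}\,\mathbb E\max_F|\langle a_F,Hd\rangle|\le L.$$

After discarding cells of total probability at most $1/(2\ell)$, we have $\|Hd_F\|_k\le L$ on all remaining cells. Also $\|Hv_F\|_k\le\sqrt{2p/k}\le2t_k$ and $\|Hw_F\|\le t_kk/r$.

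By (B2), the remaining cells split into at most $e^{k/4}$ groups in which the vectors $Hu_F$ have $\|\cdot\|_k$-diameter at most $Lt_k$. Within a group, subtract one of the $u_F$ from the others and divide by $Lt_k$, with $L$ large enough. The resulting vectors lie in the set of (B3). Each group therefore splits into at most $e^{k/4}$ subgroups in which the $u_F$ have Euclidean diameter at most $Lt_kr$.

Merge each subgroup into one cell. These are the cells of level $k/2$, and there are at most $e^{k/2}$ of them.

For a retained cell $F$ merged into $F'$, define the increment $u^{(k)}=u_F-u_{F'}$. At $k=1$, put $u^{(1)}=u_F$. Define the increments of $d,v,w$ in the same way. Since $u_{F'}$ is a convex combination of the means in its subgroup,

$$\|u^{(k)}\|\le Lt_kr,\qquad\|Hu^{(k)}\|_k\le Lt_k,\qquad\|Hd^{(k)}\|_k\le L .$$

These bounds also hold for $k=1$, because the sets in (B2) and (B3) then consist of a single part containing $0$. The halved increments satisfy (25).

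For $k\ge p$, the increment lies in $LrB$. For $k<p$, apply (B4) to $u^{(k)}/L$. It shows that $u^{(k)}$ is within $Lr$ of a point of $L(p/k)B_k$. Let $T_k$ be the symmetric convex hull of these points. There is one point per cell, so (B1) gives $\mathcal W(T_k)\le Lp$.

There are at most $\ell$ levels. With probability at least $1/2$, no cell containing the sample point is discarded, and then $u=\sum_ku^{(k)}$. Hence $T=(2/p)\sum_{k<p}T_k$ satisfies (27).

**Step 2: one set for all pairs.** We use a game argument of the kind found in [12]. Take a finite net of the bounded set of $p$-pairs. One player chooses a pair from the net, and the other chooses $T$ with $\mathcal W(T)\le L$. The payoff to the second player is

$$h_T(Hd)+\mathbf 1\{u\in(p-1)T+LrB\}.$$

Against any distribution on the net, the second player can obtain a mean payoff of at least $1/2$. If (26) fails, a violating set rescaled to $\mathcal W(T)=1$ does so. Otherwise step 1 applies.

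By the minimax theorem, some finite mixture of sets has mean payoff at least $1/3$ against every pair in the net. Let $\bar T$ be the corresponding Minkowski average. Then $\mathcal W(\bar T)\le L$.

If $h_{\bar T}(Hd)\le1/6$, the indicator equals one on a part of the mixture with weight at least $1/6$. Averaging the approximations over this part gives $u\in6(p-1)\bar T+LrB$.

The sets with $\mathcal W(T)\le L$ are uniformly bounded, since $\Sigma$ is positive definite. For a sufficiently fine net, the set $T^{(p)}=7\bar T$ therefore has the following property for every $p$-pair:

$$h_{T^{(p)}}(Hd)\le1\quad\Longrightarrow\quad u\in(p-1)T^{(p)}+LrB. \tag{28}$$

**Step 3: the norm.** Let $p$ run through the powers of two up to the first one that is at least $\max\{1,\tau^2\|H\|\}$. There are at most $\ell$ of them. Let $N_0$ be the norm whose unit ball is the sum of $2\sum_pT^{(p)}$ and a small Euclidean ball. Then $\mathbb EN_0^*(\xi)\le L_2$, where $L_2$ is a fixed power of $\ell$.

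Consider a decomposition as in definition 7, and let $\Psi=|v|_H^2+b\|Hw\|$. If $\Psi>\tau^2\|H\|$, replace it by the decomposition $v=u$, which decreases $\Psi$. Let $p$ be the first power of two with $p\ge\max\{1,\Psi\}$. Then $p-1\le2\Psi$.

By (28), there is an $a$ with $N_0(a)\le\Psi$ and $\|u-a\|\le L_1r$, where $L_1$ is another fixed power of $\ell$. Thus $N_0$ satisfies the stability estimate with radii $(L_1r,b)$. Choose $b=\lambda L_1r$ and scale by $L_2$. □
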